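# A Sharp Threshold for Iterative Hard Thresholding in $l_0$ Regularized Convex Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu's method for $l_0$ regularized convex cone programming applies iterative hard thresholding (IHT) to quadratic penalty problems whose parameter grows by a factor $\tau>1$. Its known guarantee is local. We ask when it finds the global minimizer, and answer the question for Gaussian constraints in $n$ variables with an $s$-sparse feasible point, where $s=o(n)$. The governing quantity is the statistical dimension $d$ of the normal cone at that point. For any closed convex cone whose ambient dimension is at most $d(n/s)^{o(1)}$, the threshold is $d=2\tau s\log(n/s)$. Above it, the method identifies the sparsest feasible point and uses only $o(s)$ wrong coordinates, however small its step size. Below it, there is a sparse point for which the iterates lose their sparsity; if $s=n^{o(1)}$, they converge to a non-global local minimizer. The main tool is a bound on the number of support changes that does not depend on the step size.

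## 1 Introduction

Sparse models are often described by a mixture of equations, inequalities and matrix inequalities. Lu [12] treated these together through the problem

$$\min\{f(x)+\lambda\|x\|_0:\ Ax-b\in\mathcal K^*,\ x\in\mathcal B\},\qquad \mathcal B=\{x:\ l\le x\le u\}. \tag{1}$$

Here $f$ is smooth and convex, $\lambda>0$, $A\in\mathbb R^{m\times n}$, the bounds $l\le0\le u$ may be infinite, and $\mathcal K^*$ is the dual of a closed convex cone. He proposed to penalize the cone constraint quadratically, run IHT, multiply the penalty parameter by $\tau>1$, and repeat. He showed that accumulation points are local minimizers. Later work on the box constrained case added extrapolation [17] and group sparsity [16].

Local optimality says little about sparsity. Minimizing $f$ over the feasible points of any coordinate subspace gives a local minimizer of (1), and so does dropping the $l_0$ term. It is therefore natural to ask when the method finds the global minimizer, and how the answer depends on the cone and on $\tau$.

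The closest results concern equations $Ax=b$ with an $s$-sparse solution. For Gaussian $A$, $l_1$ minimization needs about $2s\log(n/s)$ equations [6], and about $2s\log(n-s)$ suffice for orthogonal matching pursuit [7]. Sufficient conditions for IHT with known sparsity are given in [2, 4]. IHT with a decreasing threshold has been analyzed under mutual coherence [11] and restricted isometry [14]. Those two analyses use steps of order $1/m$ in our scaling, whereas Lu's steps are below $1/\|A\|^2$, and they do not give a sharp constant. Saturated and other nonlinear measurements are studied in [5, 8]. The statistical dimension was shown in [1] to govern phase transitions of convex programs. We know of no global result for Lu's method or for IHT under a general cone constraint.

We take $A$ Gaussian and let $d$ be the statistical dimension of the normal cone of $\mathcal K^*$ at the slack of an $s$-sparse feasible point. We show that the method, started at the origin, converges to that point whenever

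$$\sqrt d\ \ge\ (1+\theta)\sqrt{2\tau s\log(n/s)}+C_0\sqrt{s\log(m/d)}, \tag{2}$$

where $\theta>0$ is fixed and $C_0$ depends only on $\tau$. We then show that the constant $2\tau$ cannot be lowered, whatever the shape of the cone. Thus the method needs $\tau$ times as many equations as $l_1$ minimization. For equations with $s=n^a$ and $\tau<1/(1-a)$, condition (2) is weaker than the one known for matching pursuit.

Our proofs use the independence of unused columns, an idea of Tropp and Gilbert [15], in a leave-one-out form (see, for example, [13]). As in [7], we control a Gaussian process along the whole run. The difficulty here is that the run may be arbitrarily long, and coordinates may enter and leave many times.

Section 2 collects facts about projections and Gaussian vectors. Section 3 studies the method deterministically while its iterates stay sparse. Section 4 proves both sides of the threshold, and Section 5 discusses what remains open.

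### 1.1 Notation

The columns of $A$ are $a_j$, the norm $\|\cdot\|$ is Euclidean, and $\Pi_X$ is the projection onto $X$. We write $\gamma$ for a standard Gaussian vector and $w(P)=\mathbb E\sup_{p\in P}\gamma^Tp$. The radius of $P$ is $\sup_{p\in P}\|p\|$, and $\pm P=P\cup(-P)$. Unless stated otherwise, $C$ denotes constants depending only on $\tau$.

Throughout, $x^*\in\mathcal B$ has support $S$ of size $s\ge1$, and

$$b=Ax^*-z,\qquad z\in\mathcal K^*.$$

We put $H=\log(n/s)$. The normal cone of $\mathcal K^*$ at $z$ is $\mathcal N$, and its statistical dimension is $d=\mathbb E\|\Pi_{\mathcal N}\gamma\|^2\le m$. For equations, $d=m$. For linear inequalities of which $p$ are tight, $d=p/2$. For a matrix inequality whose slack has corank $p$, $d=p(p+1)/4$.

## 2 Technical preliminaries

Define the residual and the penalty by

$$r(x)=Ax-b-\Pi_{\mathcal K^*}(Ax-b),\qquad \phi(x)=\tfrac12\|r(x)\|^2.$$

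Half the squared distance to a closed convex set is convex with $1$-Lipschitz gradient. Hence $\nabla\phi=A^Tr$, $\|r(x)-r(y)\|\le\|A(x-y)\|$, and

$$\tfrac12\|r(x)-r(y)\|^2\le\phi(x)-\phi(y)-\nabla\phi(y)^T(x-y), \tag{3}$$

$$\|r(x)-r(y)\|^2\le(\nabla\phi(x)-\nabla\phi(y))^T(x-y). \tag{4}$$

If $y\in\mathcal N$ and $v\in\mathcal K^*$, then $y^T(Ax-b-v)\ge y^TA(x-x^*)$. Taking $v=\Pi_{\mathcal K^*}(Ax-b)$ and maximizing over $\|y\|\le1$ gives

$$\|r(x)\|\ge\|\Pi_{\mathcal N}(A(x-x^*))\|. \tag{5}$$

We use three standard Gaussian estimates.

- **Concentration** [3]. An $R$-Lipschitz function of $\gamma$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2R^2)}$. The maximum of $N$ such functions has mean at most the largest of their means plus $R\sqrt{2\log N}$.
- **Dudley's inequality** [3]. If $P$ has radius $R$ and is covered by $N(v)$ balls of radius $v$, then $w(P)\le C\int_0^R\sqrt{\log N(v)}\,dv$.
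- **Gordon's inequalities** [9]. If $A$ has independent $N(0,1)$ entries and $T,Y$ are compact sets of unit vectors, then
$$\mathbb E\min_{h\in T}\max_{y\in Y}y^TAh\ge w(Y)-w(T),\qquad \mathbb E\max_{h\in T}\|Ah\|\le\sqrt m+w(T).$$

The first lemma applies them to sparse vectors.

**Lemma 2.1.** *Let $A$ have independent $N(0,1)$ entries, let $d\ge1$ and $0<q\le n$, and put $w_q=\sqrt{s+q}+\sqrt{2q\log(en/q)}$. With probability at least $1-2e^{-t^2/2}$, every unit vector $h$ with at most $q$ nonzeros outside $S$ satisfies*

$$\|\Pi_{\mathcal N}(Ah)\|\ge\sqrt{d-1}-w_q-t,\qquad \|Ah\|\le\sqrt m+w_q+t.$$

*Proof.* The set $T$ of these vectors lies in at most $(en/q)^q$ subspaces of dimension at most $s+q$, so $w(T)\le w_q$. The set $Y$ of unit vectors in $\mathcal N$ has $w(Y)\ge\sqrt{d-1}$ by [1, Proposition 10.2]. Apply Gordon's inequalities, and then concentration to the two $1$-Lipschitz functions of $A$ that appear in them. ∎

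Call countable sets $P_0,P_1,\ldots\subseteq\mathbb R^m$, with radii $R_k$, *$(R,V,W)$-regular* if

$$R_k\le R\ \text{ and }\ w(\pm P_k)\le W\ \text{ for all }k,\qquad \sum_kR_k^2\le V.$$

**Lemma 2.2.** *For such sets and $y\ge W+\sqrt2R$, the probability that $|\gamma^Tp|\ge y$ for some $p\in\bigcup_kP_k$ is at most*

$$\frac V{R^2}\exp\Big(-\frac{(y-W)^2}{2R^2}\Big). \tag{6}$$

*Proof.* Put $c=(y-W)^2/2\ge R^2$. By concentration, the probability is at most $\sum_ke^{-c/R_k^2}$. The function $v\mapsto e^{-c/v}/v$ increases on $(0,c]$, so the $k$th term is at most $(R_k^2/R^2)e^{-c/R^2}$. ∎

## 3 Cone programming with a sparse feasible point

We assume that $f$ is convex on $\mathcal B$, that $\nabla f$ is $L_f$-Lipschitz there, and that $\|\nabla f\|_\infty\le M$ on $\mathcal B$. Dividing Lu's penalty problem by its parameter gives the following method.

**Penalty IHT method for (1):**

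Let $\rho_0,\Lambda,\epsilon>0$ and $\tau>1$ be given. Set $x^{-1}=0$ and $k=0$.

1) Put $\rho_k=\tau^k\rho_0$, $\psi_k=\phi+f/\rho_k$ and $x^{k,0}=x^{k-1}$.

2) For $t=1,2,\ldots$, compute
$$x^{k,t}\in\operatorname*{Argmin}_{x\in\mathcal B}\Big\{\nabla\psi_k(x^{k,t-1})^Tx+\frac\Lambda2\|x-x^{k,t-1}\|^2+\frac\lambda{\rho_k}\|x\|_0\Big\},$$
breaking ties in favor of zero, until $\Lambda\rho_k\|x^{k,t}-x^{k,t-1}\|\le\epsilon$. Call the last iterate $x^k$.

3) Increase $k$ by one and return to step 1).

**end**

We call step 2) *stage $k$*. It is Lu's IHT iteration with $L=\Lambda\rho_k$, but its stopping test differs from his. We measure the step instead of the projected gradient. We also omit his feasibility test, which needs a bound on Lagrange multipliers and can fail while the support is still small.

Define

$$g_k=\sqrt{\frac{2\lambda\Lambda}{\rho_k}},\quad \delta_k=\frac{g_k}\Lambda,\quad \omega=\frac{g_0}{2m},\quad \eta=\frac{\max\{M,\epsilon\}}{\rho_0g_0},\quad \eta_k=\eta\tau^{-k/2}.$$

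Then $g_k=g_0\tau^{-k/2}$ and $\max\{M,\epsilon\}/\rho_k=\eta_kg_k$.

**Assumption 1.**

(a) $\Lambda\ge6(m+n)$, $L_f\le m\rho_0$ and $\eta\le1$.

(b) $\|x^*\|\le\omega\sqrt s$, and every nonzero $l_i$ or $u_i$ has magnitude at least $\omega$.

**Remark 3.1.** One may choose $\omega$ and $\Lambda$ first and set $\rho_0=\lambda\Lambda/(2m^2\omega^2)$. Then $\eta=m\omega\max\{M,\epsilon\}/(\lambda\Lambda)$, so (a) holds and $\eta$ is small for all large $\Lambda$. For example, let $\mathcal B$ be $[-1,1]^n$ or $[0,1]^n$, let $\lambda,\epsilon,M,L_f$ be fixed, and let $m=o(n)$. Then $\omega=1$ and $\Lambda=6(m+n)$ satisfy Assumption 1 for large $n$, with $\eta\to0$. Neither $s$ nor $d$ has to be known.

Since $\delta_k<\omega$, minimizing coordinatewise as in [12] shows that a step has a simple form. It computes $\Pi_{\mathcal B}(x-\nabla\psi_k(x)/\Lambda)$ and sets to zero every entry of magnitude at most $\delta_k$. Consequently all nonzero entries in stage $k$, including those of $x^{k,0}$, exceed $\delta_k$ in magnitude. Also, a zero coordinate $i$ can become nonzero only if $|\nabla_i\psi_k(x)|>g_k$.

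In the rest of this section we impose Assumption 1 and the following condition.

**Assumption 2.** There are $0<q\le s$ and $0<\sigma\le m$ such that every $h$ with at most $q$ nonzeros outside $S$ satisfies

$$\|\Pi_{\mathcal N}(Ah)\|^2\ge\sigma\|h\|^2,\qquad \|Ah\|^2\le2m\|h\|^2.$$

Put $\nu=\sqrt{s/\sigma}$ and $\kappa=m/\sigma\ge1$.

A *segment* is the list of all iterates up to some $x^{k,t}$. Let $U$ be the union of $S$ and their supports. The segment is *sparse* if $|U\setminus S|\le q$. In that case $|U|\le2s$, and on points of $\mathcal B$ supported in $U$ the partial gradient $\nabla_U\psi_k$ is $3m$-Lipschitz. By (5), such points also satisfy

$$\|r(x)\|\ge\sqrt\sigma\|x-x^*\|,\qquad \|\nabla_Uf(x)\|/\rho_k\le\sqrt{2s}\,\eta_kg_k. \tag{7}$$

Within a stage we drop the index $k$ and write $x_t=x^{k,t}$, $r_t=r(x_t)$ and $\Delta_t=x_t-x_{t-1}$. For a given segment, let

$$P_k=\{r_t/g_k\},\qquad Q_k=\frac\Lambda{g_k^2}\sum_t\|\Delta_t\|^2,$$

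where $t$ runs over the part of stage $k$ in the segment. Let $R_k$ be the radius of $P_k$.

We begin with two inequalities for a single step. The second is the descent inequality of [12].

**Lemma 3.2.** *In a sparse segment, for $t\ge1$ and $y\in\mathcal B$ supported in $U$,*

$$\nabla\psi(x_t)^T(x_t-y)\le g\sum_{i:\,x_{t,i}=0}|y_i|+2\Lambda\|\Delta_t\|\,\|x_t-y\|, \tag{8}$$

$$\psi(x_t)+\frac{g^2}{2\Lambda}\|x_t\|_0+\frac\Lambda4\|\Delta_t\|^2\le\psi(x_{t-1})+\frac{g^2}{2\Lambda}\|x_{t-1}\|_0. \tag{9}$$

*Proof.* Let $v=x_{t-1}-\nabla\psi(x_{t-1})/\Lambda$ and consider $(x_{t,i}-v_i)(x_{t,i}-y_i)$. If $x_{t,i}\ne0$, it is nonpositive by the projection inequality. If $x_{t,i}=0$, it equals $v_iy_i$. This is at most $\delta|y_i|$, because an entry with the sign of $y_i\neq0$ and magnitude above $\delta$ would have been kept. Summing over $i$ and multiplying by $\Lambda$ gives

$$(\nabla\psi(x_{t-1})+\Lambda\Delta_t)^T(x_t-y)\le g\sum_{i:\,x_{t,i}=0}|y_i|.$$

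Now (8) follows from the Lipschitz constant $3m\le\Lambda$.

For (9), compare $x_t$ with $x_{t-1}$ in the subproblem, and use $\lambda/\rho_k=g^2/(2\Lambda)$ and $(\Lambda-3m)/2\ge\Lambda/4$. ∎

The next lemma bounds the residuals. Its two sums are bounded independently of the number of stages and of the magnitudes of the entries of $x^*$.

**Lemma 3.3.** *Every sparse segment satisfies*

$$\sum_kQ_k\le C\nu^2,\qquad \sum_kR_k^2\le C\nu^2,\qquad R_k\le(\sqrt\tau+C\eta)\nu+\sqrt{2s/\Lambda}.$$

*Proof.* Consider a completed stage $k$ and put $h=x^k-x^*$. By (4), (7), the stopping test, and (8) with $y=x^*$,

$$\sigma\|h\|^2\le\|r(x^k)\|^2\le g_k\sum_{i:\,x^k_i=0}|x_i^*|+4\eta_k\sqrt s\,g_k\|h\|. \tag{10}$$

The sum has at most $s$ nonzero terms, each equal to $|h_i|$. Hence

$$\|r(x^k)\|\le(1+4\eta)\nu g_k. \tag{11}$$

Next, (10) gives

$$\|r(x^k)\|^2\le2\|r(x^k)\|^2-\sigma\|h\|^2\le\sum_{i\in S}\Big(2g_k|x_i^*|-\frac\sigma2|x_i^*|^2\Big)_++32\eta_k^2\nu^2g_k^2.$$

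The $i$th term vanishes unless $g_k>\sigma|x_i^*|/4$. Over those $k$, the numbers $2|x_i^*|/g_k$ form a geometric progression with sum at most $8/(\sigma(1-\tau^{-1/2}))$. Therefore $\sum_k\|r(x^k)\|^2/g_k^2\le C\nu^2$.

Put $p_k=\|r(x^{k-1})\|/g_k$. Since $\|r(0)\|\le\|Ax^*\|\le\sqrt{2ms}\,\omega\le\nu g_0$, we have shown that

$$p_k\le\sqrt\tau(1+4\eta)\nu,\qquad \sum_kp_k^2\le C\nu^2. \tag{12}$$

Now fix any stage of the segment and put $e_k=\sqrt2\,\eta_k\nu$. By (7),

$$(f(x_0)-f(x_t))/\rho_k\le e_kg(\|r_0\|+\|r_t\|).$$

Summing (9), multiplying by $2/g^2$ and completing squares gives

$$\Big(\frac{\|r_t\|}g-e_k\Big)^2+\frac\Lambda{2g^2}\sum_{j\le t}\|\Delta_j\|^2\le(p_k+e_k)^2+\frac{\|x_0\|_0-\|x_t\|_0}\Lambda. \tag{13}$$

Take the last $t$ of each stage and sum over $k$. The cardinality terms telescope to a nonpositive number because $x^{-1}=0$. With (12), this yields $\sum_kQ_k\le C\nu^2$.

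A coordinate that becomes zero moves by at least $\delta=g/\Lambda$. So the last term of (13) is at most $Q_k$, and it is also at most $2s/\Lambda$. Thus

$$R_k\le p_k+2e_k+\sqrt{\min\{Q_k,2s/\Lambda\}},$$

which gives the other two bounds. ∎

An *entry* is a pair $(i,t)$ with $x_{t-1,i}=0\ne x_{t,i}$, and an *exit* is the reverse. Charging $\delta^2$ to each, as in [12], bounds their number in a stage by $\Lambda Q_k\le Cs\Lambda/\sigma$. This grows as the step size shrinks, and it is too weak for a sharp constant. The next lemma replaces $\Lambda$ by $m$. The reason is that an entering coordinate keeps moving until its gradient has had time to change.

**Lemma 3.4.** *In a sparse segment, each stage has at most $C\kappa s$ entries and exits.*

*Proof.* Let $T$ be the last index of the stage in the segment, and put $v_t=-\nabla\psi(x_{t-1})/\Lambda$. Consider an entry $(i,t)$. By symmetry assume $x_{t,i}>0$, so that $v_{t,i}>\delta$ and $u_i\ge\omega$. Let $t'\ge t$ be the first index at which one of the following holds:

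$$\text{(a) } v_{t',i}<\delta/2,\qquad \text{(b) } x_{t',i}\ge\omega,\qquad \text{(c) } t'=T.$$

The type of the entry is the first of (a), (b), (c) that holds at $t'$.

By induction, for $t\le j<t'$ the coordinate is neither clipped nor set to zero, and $\Delta_{j,i}=v_{j,i}\ge\delta/2$. In particular, the intervals $[t,t']$ of different entries of one coordinate are disjoint.

An entry of type (a) satisfies

$$\sum_{j=t}^{t'-1}|\Delta_{j,i}|\,|v_{j+1,i}-v_{j,i}|\ge\delta^2/4.$$

By the Cauchy–Schwarz inequality, the left sides add up to at most

$$\sum_j\|\Delta_j\|\,\|(v_{j+1}-v_j)_U\|\le\frac{3m}\Lambda\sum_j\|\Delta_j\|^2=3m\delta^2Q_k.$$

So there are at most $12mQ_k$ entries of this type.

For type (b), use $\Delta_{j,i}^2\ge\delta\Delta_{j,i}/2$ for $j<t'$, and $\Delta_{t',i}^2\ge\delta\Delta_{t',i}/2-\delta^2/16$. This gives $\sum_{j=t}^{t'}\Delta_{j,i}^2\ge\delta\omega/4$. So there are at most $4gQ_k/\omega\le8mQ_k$ such entries.

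Entries of type (c) have distinct coordinates, each with $|\nabla_i\psi(x_{T-1})|\ge g/2$. By Assumption 2 and (7), their number is at most

$$4\|\nabla_U\psi(x_{T-1})\|^2/g^2\le16(mR_k^2+s\eta^2).$$

Since $m\nu^2=\kappa s$, Lemma 3.3 bounds the total by $C\kappa s$. Exits outnumber entries by at most $2s$. ∎

It follows that the residuals of a stage form a small set, however long the stage lasts.

**Lemma 3.5.** *There is a constant $C_1$, depending only on $\tau$, such that every sparse segment satisfies $w(\pm P_k)\le C_1\nu(1+\sqrt{\log\kappa})$ for all $k$.*

*Proof.* Fix $0<\xi\le1$. Call $t\ge1$ *slow* if $\Lambda\|\Delta_t\|\le\xi^2\sqrt s\,g$, and *fast* otherwise. By Lemma 3.3,

$$\sum_{t\text{ fast}}\|r_t-r_{t-1}\|\le\sqrt{2m}\sum_{t\text{ fast}}\|\Delta_t\|\le\frac{\sqrt{2m}\,gQ_k}{\xi^2\sqrt s}\le\frac{C\sqrt\kappa\,\nu g}{\xi^2}.$$

Give step $t$ a weight equal to its number of entries and exits divided by $\xi^4s$. If $t$ is fast, add $\|r_t-r_{t-1}\|/(\xi\nu g)$. By Lemma 3.4, the total weight is at most $C\kappa\xi^{-4}$. Group the times by the integer part of the cumulative weight. This gives at most $C\kappa\xi^{-4}$ intervals $[t_1,t_2]$, in each of which the steps in $(t_1,t_2]$ have total weight below one.

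Let $t,t'\in(t_1,t_2]$ be slow. The supports of $x_t$ and $x_{t'}$ differ in at most $\xi^4s$ indices. Apply (8) to each point, with $y$ equal to the other, and add. By (4) and the convexity of $f$,

$$\|r_t-r_{t'}\|^2\le5\xi^2\sqrt s\,g\|x_t-x_{t'}\|\le C\xi^2\nu^2g^2,$$

where we used $\|x_t-x_{t'}\|\le2R_kg/\sqrt\sigma$.

Every time in $[t_1,t_2]$ is reached by fast steps alone from $t_1$ or from a slow time in $(t_1,t_2]$. These steps move the residual by less than $\xi\nu g$. So two balls of radius $C\xi\nu g$ cover the residuals of the interval.

Hence $\pm P_k$ is covered by $C\kappa\xi^{-4}$ balls of radius $C\xi\nu$. Since $R_k\le C\nu$, Dudley's inequality completes the proof. ∎

Finally, a run that stays sparse identifies $x^*$. Let $x_{\min}=\min_{i\in S}|x_i^*|$, which is at most $\omega$.

**Theorem 3.6.** *Suppose that every segment is sparse. Then every stage ends. Moreover, whenever $\tau^{k/2}\ge4\sqrt s\,\Lambda\omega/(\sigma x_{\min})$, the point $x^k$ has support $S$ and*

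$$\|x^k-x^*\|\le\frac{4\sqrt s\,\max\{M,\epsilon\}}{\sigma\rho_k}. \tag{14}$$

*Proof.* The bound on $Q_k$ shows that the stopping test is eventually met. For the stated $k$, (7) and (11) give $\|x^k-x^*\|\le5\sqrt s\,g_k/\sigma<x_{\min}$. So $x^k$ is nonzero on $S$ and the sum in (10) vanishes. It follows that $\|x^k-x^*\|\le4\eta_k\sqrt s\,g_k/\sigma$, which is (14). This bound is at most $\delta_k$, so $x^k$ vanishes outside $S$. ∎

## 4 Cone programming with Gaussian constraints

From now on $A$ has independent $N(0,1)$ entries. The data $f,\lambda,\mathcal B,\mathcal K,x^*,z$ and the parameters of the method are deterministic. All of them except $\tau$ may vary with $n$, and we assume $n/s\to\infty$. "With high probability" means with probability tending to one.

With high probability $\|A\|^2\le3(m+n)$. Assumption 1 then gives $\Lambda\rho_k>L_f+\rho_k\|A\|^2$, which is the step size condition of [12].

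Call a segment regular if its sets $P_k$ are regular. The next lemma applies Lemma 2.2 to columns that have not yet been used.

**Lemma 4.1.** *Fix an index set $I$ and numbers $R,V,W,y$ with $y\ge W+\sqrt2R$. Let $\gamma$ be independent of $(b,(a_j)_{j\notin I})$. Consider the event that some $(R,V,W)$-regular segment vanishes on $I$ and ends at a point $x^{k,t}$ with $|\gamma^Tr(x^{k,t})|\ge yg_k$. Its probability is at most (6).*

*Proof.* Run the method with the coordinates in $I$ fixed at zero. This auxiliary run and its residuals are independent of $\gamma$. Every segment of the true run that vanishes on $I$ is also a segment of the auxiliary run.

The regular segments of the auxiliary run are nested. By monotone convergence, the unions of their sets $P_k$ are regular too. Condition on the auxiliary run and apply Lemma 2.2. ∎

We can now prove the main result.

**Theorem 4.2.** *Fix $0<\theta<1$ and let $C_0=2C_1$. Suppose that Assumption 1 holds, that $\eta\to0$, and that $d$ satisfies (2). Then the following statements hold with high probability.*

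*(i) At most $s/\log(n/s)$ coordinates outside $S$ are ever nonzero.*

*(ii) Every stage ends and $x^k\to x^*$. The conclusions of Theorem 3.6 hold with $\sigma=(1-o(1))d$.*

*(iii) Every feasible point other than $x^*$ has more than $\tau s$ nonzeros. In particular, $x^*$ is the unique global minimizer of (1) if $f(x^*)-\inf_{\mathcal B}f\le(\tau-1)\lambda s$.*

*Proof.* Put $q=s/H$. Then $w_q=O(\sqrt s)=o(\sqrt d)$. By Lemma 2.1 with $t=d^{1/4}$, Assumption 2 holds with a deterministic $\sigma=(1-o(1))d$ on an event $\mathcal E$ of high probability. On $\mathcal E$, Lemmas 3.3 and 3.5 show that every sparse segment is $(R,V,W)$-regular, where

$$R=(\sqrt\tau+C\eta)\nu+\sqrt{2s/\Lambda},\qquad V=C\nu^2\le CR^2,\qquad W=C_1\nu(1+\sqrt{\log\kappa}).$$

We have $\nu\to0$ and $sH/\Lambda\le sH/n\to0$. So (2) gives

$$W+R\sqrt{2H}\le\frac1{1+\theta}+o(1).$$

For large $n$ it follows that

$$1-\eta-W\ge(1+\theta/3)R\sqrt{2H}. \tag{15}$$

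Let $Z$ count the indices $j\notin S$ that first become nonzero in the step following a sparse segment. For such a $j$, the segment vanishes at $j$, and its last point $x^{k,t}$ satisfies $|a_j^Tr(x^{k,t})|\ge(1-\eta)g_k$. Apply Lemma 4.1 with $I=\{j\}$ and $\gamma=a_j$, and sum over $j$. By (15),

$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le Cn\,e^{-(1+\theta/3)^2H}\le Cs\,e^{-\theta H/2}=o(q).$$

By Markov's inequality, $Z\le q$ with high probability. If some segment were not sparse, the first such segment would force $Z>q$. So every segment is sparse. This proves (i), and Theorem 3.6 gives (ii).

For (iii), note that $w_{\tau s}=(1+o(1))\sqrt{2\tau sH}$. By (2) and Lemma 2.1, with high probability $\Pi_{\mathcal N}(Ah)\ne0$ for every nonzero $h$ with at most $\tau s$ nonzeros outside $S$. By (5), no such $x^*+h$ is feasible. Every feasible point other than $x^*$ therefore has objective value above $\inf_{\mathcal B}f+\tau\lambda s$. ∎

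**Remark 4.3.** If $\log(m/d)=o(H)$, condition (2) holds for some $\theta$ as soon as $\liminf d/(sH)>2\tau$. For linear inequalities, this asks for slightly more than $4\tau s\log(n/s)$ tight rows.

The last theorem shows what happens on the other side of the threshold.

**Theorem 4.4.** *Let $f=0$ and $\mathcal B=\mathbb R^n$, and let Assumption 1(a) hold. Let $\mathcal K$ and $z$ be any cone and slack such that*

$$\log(m/d)=o(H),\qquad \frac d{sH}\to\alpha\in(0,2\tau).$$

*Then there are $c>0$ and a deterministic $x^*$, with $s$ equal nonzero entries and satisfying Assumption 1(b), for which the following hold with high probability.*

*(i) Some iterate has at least $m(n/s)^c$ nonzeros.*

*(ii) If $s=n^{o(1)}$, then $x^k$ converges to a local minimizer with at least $n^c$ nonzeros, which is not a global minimizer.*

*Proof.* Fix $\chi$ with $\max\{\alpha,2\}<\chi<2\tau$. Constants may now depend on $\alpha$ and $\chi$. Put

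$$x^*=\frac{g_K}{\sqrt{\chi Hsd}}\,\mathbf 1_S,\qquad \gamma_0=-\frac{A\mathbf 1_S}{\sqrt s},\qquad \bar r=r(0),$$

where $K$ will be large. The vector $\gamma_0$ is standard Gaussian, and $-b=z+\|x^*\|\gamma_0$.

The directional derivative of $\Pi_{\mathcal K^*}$ at $z$ is the projection onto the tangent cone [10, Section III.5.3]. Hence $\bar r/\|x^*\|\to\Pi_{\mathcal N}\gamma_0$ pointwise as $K\to\infty$. Choose $K=K(n)$ so large that Assumption 1(b) holds and, with high probability, these two vectors differ by at most $1/m$.

Let $\mathbf e=\bar r/\|\bar r\|$. Concentration and the identity $\gamma_0^T\Pi_{\mathcal N}\gamma_0=\|\Pi_{\mathcal N}\gamma_0\|^2$ give, with high probability,

$$\frac{g_K}{\|\bar r\|}=(1+o(1))\sqrt{\chi H},\qquad \gamma_0^T\mathbf e=(1+o(1))\sqrt d. \tag{16}$$

Given $\gamma_0$, the vector $\beta=A^T\mathbf e$ is Gaussian with mean $-(\gamma_0^T\mathbf e)\mathbf 1_S/\sqrt s$ and covariance at most the identity. Its entries outside $S$ are independent $N(0,1)$ variables.

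**(i)** We first show that little happens up to stage $K$. Choose $c_1\in(0,1/2)$ with $(1-2c_1)(1-c_1)^2>\alpha/\chi$. Then choose

$$0<c_2<\min\{1,\ \chi/2-1,\ c_1^2\chi/4\},\qquad q'=s\,e^{-c_2H}.$$

Call a segment *early* if it ends in a stage $k\le K$ and at most $q'$ coordinates are nonzero anywhere in it.

Let $\mathcal E$ be the event on which all of the following hold:

- the estimates (16);
- Assumption 2, with $q=s/H$ and $\sigma=(1-o(1))d$;
- $\|\beta_S\|\le(1+o(1))\sqrt d$;
- $\|\beta_J\|\le C\sqrt{q'H}$ for all $|J|\le q'$.

By Lemma 2.1, concentration and a union bound over $J$, this event has high probability. For large $n$, early segments are sparse.

On $\mathcal E$, the quantity $\phi(x)+(\lambda/\rho_k)\|x\|_0$ does not increase along an early segment, by (9) and the growth of $\rho_k$. So each of its iterates $x$ has $\|r(x)\|\le\|\bar r\|$, and $\|x\|\le2\|\bar r\|/\sqrt\sigma$ by (7). Now (3) gives

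$$\|r(x)-\bar r\|^2\le2\|\bar r\|\,|\beta^Tx|\le C\sqrt{q'/s}\,\|\bar r\|^2. \tag{17}$$

Since $m/d=e^{o(H)}$, it follows that

$$\|A_S^Tr(x)\|^2\le(1+o(1))d\|\bar r\|^2=(\alpha/\chi+o(1))s\,g_K^2.$$

By the choice of $c_1$, at least $2c_1s$ indices $j\in S$ satisfy $|a_j^Tr(x)|\le(1-c_1)g_K$. At least $c_1s$ of them vanish throughout the segment, because $q'\le c_1s$.

Also, on $\mathcal E$ every early segment is regular with

$$R=\frac{1+o(1)}{\sqrt{\chi H}},\qquad V\le CR^2,\qquad W=o(1).$$

Here $R$ comes from $\|r(x)\|\le\|\bar r\|$, while $V$ and $W$ come from Lemmas 3.3 and 3.5.

Let $Z$ count the coordinates that first become nonzero in a step of a stage $k\le K$ following an early segment. As in Theorem 4.2, those outside $S$ contribute at most $Cn\,e^{-(\chi/2-o(1))H}=o(q')$ to $\mathbb E[Z\mathbf 1_{\mathcal E}]$.

Suppose instead that $i\in S$ enters from the last point $x$ of an early segment. For at least $c_1s$ indices $j\in S\setminus\{i\}$, the segment vanishes on $\{i,j\}$ and

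$$|(a_i-a_j)^Tr(x)|\ge c_1g_k.$$

The vector $b$ depends on these two columns only through $a_i+a_j$. So Lemma 4.1 applies with $I=\{i,j\}$, $\gamma=(a_i-a_j)/\sqrt2$ and $y=c_1/\sqrt2$. Summing over pairs and dividing by $c_1s$ bounds the contribution of $S$ by

$$Cs\,e^{-(c_1^2\chi/4-o(1))H}=o(q').$$

Thus $Z\le q'$ with high probability. All segments through stage $K$ are then early, and these stages end by Lemma 3.3. In particular, $\|x^K\|_0\le q'$ and $x^K$ satisfies (17).

Now fix $\chi'\in(\chi/\tau,2)$ and let $J'=\{j\notin S:|\beta_j|\ge\sqrt{\chi'H}\}$. Its size is binomial. With high probability it is within a factor of two of its mean, which is $s(n/s)^{1-\chi'/2+o(1)}$. Since $m=s(n/s)^{o(1)}$, Lemma 2.1 gives $\|A_{J'}\|^2\le C|J'|H$ with high probability.

By (16), $g_{K+1}=(1+o(1))\sqrt{\chi H/\tau}\,\|\bar r\|$. Together with (17), this shows that all but $o(|J'|)$ indices in $J'$ satisfy $|a_j^Tr(x^K)|>g_{K+1}$. All but $q'$ of these vanish in $x^K$ and so enter at the next step. This proves (i).

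**(ii)** Here $m=n^{o(1)}$ and $H\sim\log n$. With high probability,

$$\|\beta\|_\infty\le(1+o(1))\sqrt{\max\{\alpha,2\}H}.$$

By (16), no coordinate moves before stage $K+1$. Put $g=g_{K+1}$. The first step of that stage has support $J=\{j:|\beta_j|\,\|\bar r\|>g\}$. We show that the support never changes again.

Let $N=|J|$, $G=A_JA_J^T$ and $\mu=\mathbf e^TG\mathbf e$. With high probability,

$$N=n^{1-\chi/(2\tau)+o(1)},\qquad \max_j\|a_j\|\le n^{o(1)},\qquad N\le\mu\le\|A\|^2\le\Lambda/2,$$

$$\|G\mathbf e-\mu\mathbf e\|\le\sqrt N\,n^{o(1)},\qquad G\succeq\frac N2I. \tag{18}$$

The first line follows from binomial and Gaussian concentration. For (18), condition on $A_S$ and $\beta$. For $j\notin S$, the components $a_j^\perp$ orthogonal to $\mathbf e$ are independent standard Gaussian vectors in $\mathbf e^\perp$. In

$$G\mathbf e-\mu\mathbf e=\sum_{j\in J}\beta_ja_j^\perp,$$

the sum over $j\notin S$ has mean square norm at most $Nn^{o(1)}$, and the remaining terms have total norm at most $n^{o(1)}$. The compression of $G$ to $\mathbf e^\perp$ is at least $(1-o(1))NI$ because $m=o(N)$. These facts and $\mu\ge N$ give (18).

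Consider gradient descent on $\phi$ in the coordinates $J$, from zero, with step $1/\Lambda$. Its iterates are

$$(x_t)_J=-A_J^Ty_t,\qquad y_0=0,\qquad y_{t+1}=y_t+r(x_t)/\Lambda.$$

This iteration is nonexpansive in the norm $\|y\|_G=\|A_J^Ty\|$, because $\phi$ is convex with $\Lambda$-Lipschitz gradient.

We compare it with $\tilde y_t=\pi_tG^{-1}\bar r$, where $\pi_t=1-(1-\mu/\Lambda)^t$. At the point corresponding to $\tilde y_t$ we have $Ax-b=-b-\pi_t\bar r$. This lies between $-b$ and its projection onto $\mathcal K^*$, so the residual there is exactly $(1-\pi_t)\bar r$. One step from $\tilde y_t$ therefore misses $\tilde y_{t+1}$ by $(\pi_{t+1}-\pi_t)(\bar r/\mu-G^{-1}\bar r)$. Summing these errors gives $\|y_t-\tilde y_t\|_G\le\pi_tE$, where by (18)

$$E=\|\bar r/\mu-G^{-1}\bar r\|_G=\frac{\|G^{-1/2}(G-\mu I)\bar r\|}\mu\le\frac{n^{o(1)}\|\bar r\|}\mu.$$

Since $\|G\|\le Nn^{o(1)}$ and $\|\bar r\|\le g$, both

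$$\|\mu y_t-\pi_t\bar r\|\quad\text{and}\quad\|r(x_t)-(1-\pi_t)\bar r\|$$

are at most $\pi_tg\,N^{-1/2}n^{o(1)}$. Hence, uniformly in $t$ and $j$,

$$|a_j^Tr(x_t)|\le(1-\pi_t)g+o(1)\pi_tg\le g\qquad(j\notin J), \tag{19}$$

$$|x_{t,j}|\ge(1-o(1))\pi_tg/\mu\qquad(j\in J). \tag{20}$$

For $t\ge2$ we have $\pi_t\ge3\mu/(2\Lambda)$, so the right side of (20) exceeds $g/\Lambda$. For $t=1$, the inequality $|x_{1,j}|>g/\Lambda$ is the definition of $J$. So no coordinate of $J$ falls below the threshold of this or any later stage. By (19), no other coordinate enters during stage $K+1$.

Suppose that the method has followed $x_t$ to the end of a stage $k\ge K+1$. The stopping test, (18) and the monotonicity of $\phi(x_t)$ give $\|r(x_t)\|\le\eta g_k\sqrt{2/N}$ for all later $t$. Then $|a_j^Tr(x_t)|<g_{k+1}$ for every $j$, so nothing enters in stage $k+1$ either.

By induction, the method follows $x_t$ forever. Since $A_J$ has full row rank, $\phi$ attains the value zero on the coordinates $J$. Gradient descent therefore converges to a feasible point, and every stage ends. By (20), the limit has support $J$. It is a local minimizer because $f=0$, and it is not global because $N>s$. ∎

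## 5 Concluding remarks

For Gaussian constraints, the penalty IHT method finds the sparsest feasible point once the statistical dimension of the normal cone exceeds $2\tau s\log(n/s)$, up to the term involving $\log(m/d)$ in (2). The step size does not affect this threshold. The growth factor $\tau$, which plays no role in the local theory, multiplies it.

Several questions remain. When $s$ grows polynomially in $n$, Theorem 4.4 shows that the iterates lose their sparsity below the threshold, but it does not identify their limit. We do not know whether the term involving $\log(m/d)$ is needed. Finally, our proofs use a constant step within each stage and a sparse point chosen independently of $A$. They do not cover the line search variant of [12] or simultaneous recovery of all sparse points.
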